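\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newcommand{\E}{{\rm E}}
\newcommand{\Be}{{\rm Be}}
\newcommand{\KL}{\mbox{\sc kl}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\bf A short proof that the Probabilistic Editor\\
has the correct asymptotic variance}

\medskip
{\bf Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
The posterior distribution of the weight in a mixture of two known densities
can be approximated recursively, by fitting a Beta distribution to two moments
after each observation. Hjort and Titterington argued that this method, the
Probabilistic Editor, is consistent and has the asymptotic variance prescribed
by the Fisher information. We give a short and complete proof, for any Beta
prior and any two distinct densities. One integration by parts shows that a
simple function of the hyperparameters never decreases, and both conclusions
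follow from the formula for its increments. The companion results for normal
mixtures, for the Kullback--Leibler update and for Expectation Propagation are
also treated.

\medskip
\noindent{\em Some key words}: Assumed Density Filtering; Beta distribution;
Expectation Propagation; Fisher information; Mixing weight; Probabilistic
Editor; Supermartingale.
\end{abstract}

\section{Introduction}

A prior that is conjugate for labelled data does not remain conjugate when the
labels are missing. For a mixture with two components, each observation turns a
member $q$ of the conjugate family into a mixture $p$ of two members. A standard
remedy is to replace $p$ by a single member before the next observation is read.
Matching the mean and variance gives the Probabilistic Editor (PE); see Athans
et al.\ (1977) and Titterington et al.\ (1985, Chapter 6). Choosing the $q'$
that minimises $\KL(p,q')=\int p\log(p/q')$ gives the usual form of Assumed
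Density Filtering. Expectation Propagation (EP), due to Minka (2001), revisits
the observations and repeats such steps until nothing changes.

These approximations are useful for interval estimation only if their variances
are of the right size. In a regular one-parameter problem this means
asymptotically $1/(nI)$, where $n$ is the sample size and $I$ is the Fisher
information in one observation. The Quasi-Bayes recursion of Smith and Makov
(1978) and variational approximations typically give a smaller value. The main
result of Hjort and Titterington (2026), hereafter HT, is that the PE for an
unknown mixing weight has the right limiting mean and variance. They draw
similar conclusions for the Kullback--Leibler update, for moment-matching EP
and for normal mixtures with an unknown mean; see also Titterington (2011).
As they point out, their derivations are not fully rigorous.

Most related theory concerns Gaussian approximations. Opper (1998) studies the
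asymptotic efficiency of the recursive method, Dehaene and Barthelm\'e (2018)
locate fixed points of EP in large samples, and Lee et al.\ (2026) prove a
Bernstein--von Mises theorem for a Newton-type recursion with a warm start. The
Beta recursion is also known as Bayesian moment matching. Under that name, Duan
et al.\ (2020) and Duan (2021) use stochastic approximation to study its
consistency for binary observations. We know of no earlier complete proof of
HT's variance formula.

The main result is stated and proved in Sections 4.1--4.3, which can be read on
their own. The two limits are obtained from the strong law of large numbers and
the convergence of nonnegative supermartingales. Section 3 and the Appendix deal
with the companion results.

\section{Overview of the approach}

Let $L$ be the sum of the hyperparameters of the current Beta approximation, and
let $V$ be its variance. HT expand the increment of $L$, assuming that $L$ is of
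order $n$. They appeal to Smith and Makov (1978) for convergence of the mean,
and then prove an integral identity to recognise the Fisher information. The
first two steps depend on each other. The mean moves with gain $1/(L+1)$, and
the growth of $L$ depends on where the mean is. For Quasi-Bayes $L$ increases by
one at every step, but for the PE it is random and can decrease.

We follow $K=L^2V$ instead. If primes denote updated values and $s$ is the score
of the new observation at the current mean, then, exactly,
$$K'=K+(LV)^2s^2+(L'-L)^2V'.$$
Thus $1/K$ decreases along every data sequence, and its decrements are large
enough to absorb the second-order terms in the recursion for the mean. This
gives consistency with no prior knowledge of the growth of $L$. Summing the same
identity then gives the variance, and the Fisher information appears directly as
the average of $s^2$. The expansion, the appeal to stochastic approximation
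theory and the integral identity are no longer needed.

\section{A normal mixture with an unknown mean}

\subsection{The recursive step}

Let the data be a random sample from
$f(x|\mu)=\sum_{j=1}^Jv_jN(x;c_j\mu,\sigma_j^2)$, in which only $\mu$ is
unknown, and suppose that an observation $x$ changes the approximation from
$N(a,b)$ to $N(A,B)$. The calculation in HT's appendix can be replaced by a
device of Opper (1998). The predictive density is
$$Z(x;a,b)=\int f(x|\mu)N(\mu;a,b)\,d\mu=\sum_jv_jN(x;c_ja,\tau_j),
\qquad \tau_j=\sigma_j^2+c_j^2b.$$
Put $D=-\partial^2\log Z/\partial a^2$. Differentiation under the integral
gives $\partial\log Z/\partial a=(A-a)/b$ and $D=1/b-B/b^2$, that is,
\begin{equation}\label{gauss}
A-a=b\,\frac{\partial\log Z}{\partial a},\qquad
B^{-1}-b^{-1}=\frac{D}{1-bD}.
\end{equation}
Now $Z$ is smooth at $b=0$, where it equals $f(x|a)$. As $b\to0$, therefore, the
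mean changes by $b$ times the score at $a$, plus $o(b)$, and the precision
changes by the observed information at $a$, plus $o(1)$. These are HT's
equations (1)--(3).

\subsection{Fisher information}

If $\pi_j$ is the proportion of $Z$ contributed by its $j$th term and
$y_j=c_j(x-c_ja)/\tau_j$, then
$$D=\sum_j\pi_jc_j^2/\tau_j-\sum_j\pi_jy_j^2+\Big(\sum_j\pi_jy_j\Big)^2.$$
Hence $D$ is bounded above. For bounded $a$ and $b\ge0$ it is $O(1+x^2)$, and
its derivatives in $a$ and $b$ are $O(1+x^4)$. Let $\mu$ now denote the true
value. By (\ref{gauss}), for all $(a,b)$ near $(\mu,0)$ and all $x$,
$$|B^{-1}-b^{-1}-D(x;\mu,0)|\le{\rm const.}\,(1+x^4)(|a-\mu|+b).$$
The expectation of $D(x;\mu,0)$ is the Fisher information $I(\mu)$. Summation
and the strong law show that the successive approximations $N(a_n,b_n)$ satisfy
$1/(nb_n)\to I(\mu)$ almost surely on the event $\{a_n\to\mu,\ b_n\to0\}$.

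HT expect this event to occur, but in this generality it has to be retained as a
condition. For the equal mixture of $N(-\mu,1)$ and $N(\mu,1)$, the function $Z$
is even in $a$, so that $a_0=0$ gives $a_n=0$ for all $n$, whatever the data. No
such condition is needed in the next section.

\section{A mixture of two known densities}

\subsection{Preamble}

Let $f_1$ and $f_2$ be the densities of two distinct distributions with respect
to some measure, and discard the points at which both vanish. For $0<\theta<1$
write
$$f(x|\theta)=\theta f_1(x)+(1-\theta)f_2(x),\qquad
s(x,\theta)=\frac{f_1(x)-f_2(x)}{f(x|\theta)},\qquad
I(\theta)=\int\frac{(f_1-f_2)^2}{f(\cdot|\theta)}.$$
The observations $x_1,x_2,\ldots$ are independent with density $f(x|\beta)$,
where $0<\beta<1$. The PE starts from any $q_0=\Be(a_0,b_0)$ with $a_0,b_0>0$.
It takes $q_n=\Be(a_n,b_n)$ to have the same mean $m_n$ and variance $V_n$ as
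the density proportional to $q_{n-1}(\theta)f(x_n|\theta)$.

\medskip
T{\sc heorem}. {\em With probability one,
$$m_n\to\beta,\qquad nV_n\to1/I(\beta),$$
and $q_n$, standardised by its mean and variance, converges weakly to $N(0,1)$.}
\medskip

We need two elementary facts about the score. First, since
$f(\cdot|\beta)=f(\cdot|\theta)+(\beta-\theta)(f_1-f_2)$, and by the
Cauchy--Schwarz inequality,
\begin{equation}\label{drift}
\E\,s(x_1,\theta)=(\beta-\theta)I(\theta),\qquad
I(\theta)\ge\kappa:=\Big(\int|f_1-f_2|\Big)^2>0.
\end{equation}
Secondly, $|s|\le1/\{\theta(1-\theta)\}$ and $\partial s/\partial\theta=-s^2$.
For $\theta$ near $\beta$ the score is therefore bounded and Lipschitz in
$\theta$, uniformly in $x$. With $s_n=s(x_n,m_{n-1})$, the strong law gives,
almost surely on $\{m_n\to\beta\}$,
\begin{equation}\label{slln}
n^{-1}\sum_{k=1}^ns_k\to0,\qquad n^{-1}\sum_{k=1}^ns_k^2\to I(\beta).
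\end{equation}

\subsection{The recursive step}

For $q=\Be(a,b)$ put
$$L=a+b,\quad m=\frac aL,\quad V=\frac{m(1-m)}{L+1},\quad
P=LV=\E_q\{\theta(1-\theta)\},\quad K=L^2V.$$
Given an observation $x$, let $s=s(x,m)$ and $w=mf_1(x)/f(x|m)=m+m(1-m)s$. The
likelihood is linear in $\theta$, so the exact update of $q$ is
\begin{equation}\label{tilt}
p(\theta)=q(\theta)\{1+s(\theta-m)\}=w\,\Be(a+1,b)+(1-w)\,\Be(a,b+1).
\end{equation}
Primes refer to the Beta distribution with the same mean and variance as $p$.
Thus
\begin{equation}\label{mean}
m'=m+Vs=\frac{a+w}{L+1},\qquad |Ps|\le|w-m|\le1.
\end{equation}

L{\sc emma}. {\em For every $q$ and $x$,}
\begin{align}
K'&=K+P^2s^2+(L'-L)^2V',\label{key}\\
(L+1-L')V'&=w(1-w)/(L+1).\label{size}
\end{align}
{\em In particular, $K'\ge K$, $L'\le L+1$ and $|L'-L|\le1/\{m'(1-m')\}$.}
\medskip

{\em Proof}. The derivative of $\theta(1-\theta)q(\theta)$ is
$-L(\theta-m)q(\theta)$. For a polynomial $g$, integration by parts therefore
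gives
\begin{equation}\label{parts}
\E_q\{\theta(1-\theta)\,dg/d\theta\}=L\,\E_q\{(\theta-m)g\}.
\end{equation}
Take $g=(\theta-m)+s(\theta-m)^2/2$. Then $q\,dg/d\theta=p$ and
$qg=(\theta-m)(q+p)/2$, so that (\ref{parts}) reads
$$L'V'=\tfrac12L\,(V+V'+V^2s^2).$$
Multiplying by $2L$ and using $2LL'-L^2=L'^2-(L'-L)^2$ gives (\ref{key}).

For each component of the mixture in (\ref{tilt}), the expectation of
$\theta(1-\theta)$ is $L+1$ times the variance. The two means differ by
$1/(L+1)$. Hence $L'V'=(L+1)\{V'-w(1-w)/(L+1)^2\}$, which is (\ref{size}). It
follows that $L'\le L+1$, so that $(L+1)V'\ge m'(1-m')/2$, and (\ref{size}) then
gives the last bound. \eop

\subsection{Proof of the Theorem}

{\em The mean}. Let $h(\theta)=-\beta\log\theta-(1-\beta)\log(1-\theta)$, which
is positive and strictly convex, with its minimum at $\beta$. By (\ref{mean}),
the ratios
$$\frac{m'}{m}=1+\frac{(1-m)s}{L+1},\qquad\frac{1-m'}{1-m}=1-\frac{ms}{L+1}$$
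are both at least $L/(L+1)$. Since $-\log(1+z)\le-z+z^2/(1+z)$ for $z>-1$,
$$h(m')-h(m)\le\frac{(m-\beta)s}{L+1}+\frac{s^2}{L^2}.$$
At every stage $K\ge K_0$. With $C=1+1/K_0$, it follows from (\ref{key}),
$|Ps|\le1$ and $P=K/L$ that
$$\frac CK-\frac C{K'}\ge\frac{CP^2s^2}{K(K+1)}\ge\frac{s^2}{L^2}.$$
Therefore $W=h(m)+C/K$ satisfies $W'\le W+(m-\beta)s/(L+1)$. By (\ref{drift})
and $L_n\le L_0+n$,
\begin{equation}\label{super}
\E(W_{n+1}|x_1,\ldots,x_n)\le W_n-\frac{\kappa(m_n-\beta)^2}{L_0+n+1}.
\end{equation}
Being a nonnegative supermartingale, $W_n$ converges almost surely. So does
$h(m_n)$, because $1/K_n$ is monotone. Taking expectations in (\ref{super}) and
summing shows that $\sum_n(m_n-\beta)^2/(L_0+n+1)$ is almost surely finite, so
that $m_n\to\beta$ along a subsequence. The limit of $h(m_n)$ is thus
$h(\beta)$, and $m_n\to\beta$.

\medskip
{\em The variance}. Summing (\ref{key}) gives
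\begin{equation}\label{sum}
K_n=K_0+\sum_{k=1}^nP_{k-1}^2s_k^2+\sum_{k=1}^n(L_k-L_{k-1})^2V_k.
\end{equation}
Since $L_n\ge K_n\ge K_0$, the numbers $P_n=m_n(1-m_n)L_n/(L_n+1)$ are bounded
away from zero. By (\ref{slln}) and (\ref{sum}), $K_n\to\infty$. Hence
$L_n\to\infty$, $V_n\to0$ and $P_n\to\beta(1-\beta)$. The increments of $L_n$
are bounded, by the Lemma, so the last sum in (\ref{sum}) is $o(n)$. Thus
$K_n/n\to\beta^2(1-\beta)^2I(\beta)$, and
$$nV_n=nP_n^2/K_n\to1/I(\beta).$$
Finally, $q_n$ is the law of $G/(G+G^*)$ for independent Gamma variables whose
shapes $a_n,b_n$ tend to infinity with ratio tending to $\beta/(1-\beta)$.
Normality follows from the central limit theorem and the delta method. \eop

\subsection{A remark about the integral identity}

Although we have not needed HT's Lemma, it is immediate in this notation. We
have
\begin{equation}\label{ht}
\frac{w(1-w)}{m(1-m)}=\frac{f_1(x)f_2(x)}{f(x|m)^2}
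=\{1+(1-m)s\}(1-ms)=1+(1-2m)s-m(1-m)s^2.
\end{equation}
Taking expectations at $m=\beta$ gives their identity,
$\int f_1f_2/f(\cdot|\beta)=1-\beta(1-\beta)I(\beta)$. It also shows that the
complete-data variance $\beta(1-\beta)/n$, which Quasi-Bayes reproduces, is too
small whenever the two components overlap.

\subsection{Results for the Kullback--Leibler update and for EP}

P{\sc roposition} 1. {\em The Theorem remains true if each step minimises
$\KL(p,q')$ over Beta distributions $q'$, instead of matching moments.}
\medskip

HT compare the two updates to first order. The resulting equations are linearly
dependent and leave $L'$ undetermined, so the proof in Section 5.1 has to go one
order further.

Next, a {\em fixed point of moment-matching EP} for $x_1,\ldots,x_n$ is a Beta
density $q\propto q_0\prod_{i=1}^n\tilde t_i$ with the following property. For
each $i$, the ratio $q/\tilde t_i$ is proportional to a proper Beta density,
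called the $i$th cavity, and the PE step applied to that density and $x_i$
returns $q$.

\medskip
P{\sc roposition} 2. {\em With probability one, the conclusions of the Theorem
hold along every sequence of fixed points of moment-matching EP for which
$n\to\infty$.}
\medskip

This is the conclusion that HT draw by implication from the PE. It is proved in
Section 5.2.

\subsection{Discussion}

Equation (\ref{size}) is a rearrangement of HT's variance-matching equation, and
(\ref{parts}) is the Stein identity for the Beta distribution; see for example
Goldstein and Reinert (2013). Kullback--Leibler Lyapunov functions such as $h$
are used for recursively estimated mixing weights by Martin and Ghosh (2008),
and the reasoning from (\ref{super}) is in the style of Robbins and Siegmund
(1971). The ingredient that we believe to be new is (\ref{key}). The quantity
$K=\E_q(a-L\theta)^2$ is the Fisher information for location of the law of
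$\log\{\theta/(1-\theta)\}$ under $q$, so (\ref{key}) says that the PE never
loses information on the logit scale.

As in HT, the Gaussian and Kullback--Leibler methods have been analysed in their
recursive forms, and we have not addressed whether the EP iteration reaches a
fixed point.

\section{Appendix: Proofs of the two Propositions}

Both proofs use the bound $|s(x,\theta)|\ge\rho(x)$, where
$\rho=|f_1-f_2|/(f_1+f_2)$. Fix $\eta>0$ such that $\rho(x_1)\ge\eta$ with
positive probability. Almost surely, $\rho(x_i)\ge\eta$ for infinitely many $i$.

\subsection{The Kullback--Leibler update}

Primes now refer to this update. Let $\Psi$ be the digamma function, with
derivatives $\Psi_1$ and $\Psi_2$, and let
$$F(a,b)=\big(\E_q\log\theta,\ \E_q\log(1-\theta)\big)
=\big(\Psi(a)-\Psi(L),\ \Psi(b)-\Psi(L)\big).$$
As the mean-value map of a regular exponential family, $F$ is a diffeomorphism
from $(0,\infty)^2$ onto an open convex set, with positive definite Jacobian
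(Brown, 1986, Chapter 3). The update matches these two expectations:
$F(a',b')=wF(a+1,b)+(1-w)F(a,b+1)$. If $g$ is a linear combination of $1$,
$\log\theta$ and $\log(1-\theta)$, then (\ref{parts}) remains valid, and with
(\ref{tilt}) it gives
\begin{equation}\label{logs}
\E_{q'}g=\E_qg+(s/L)\,\E_q\{\theta(1-\theta)\,dg/d\theta\}.
\end{equation}

{\em The increment of $L$}. We show that
\begin{equation}\label{klsize}
L'\le L+1,\qquad L'-L=1-\frac{w(1-w)}{m(1-m)}+o(1),
\end{equation}
where the second relation holds as $L\to\infty$, uniformly in $x$ and in $m$
within a compact subset of $(0,1)$. By the error formula for linear
interpolation, $F(a+w,b+1-w)-F(a',b')=(e_1,e_2)$, where
$$e_j=-\tfrac12w(1-w)\Psi_2(\xi_j)\ge0,\qquad
\xi_1\in[a,a+1],\quad\xi_2\in[b,b+1].$$
For $0\le t\le1$ define $(a(t),b(t))=F^{-1}\{F(a+w,b+1-w)-t(e_1,e_2)\}$. Then
$L(t)=a(t)+b(t)$ runs from $L+1$ to $L'$. The Jacobian of $F$ has negative
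off-diagonal entries, so its inverse has positive entries. Hence $a(t)$ and
$b(t)$ are nonincreasing, and $L'\le L+1$.

Put $r=1/\Psi_1$. Differentiating the two equations that define the path,
multiplying them by $r(a(t))$ and $r(b(t))$ respectively and adding, we obtain
$$-\{r(L(t))-r(a(t))-r(b(t))\}\,\frac{dL(t)}{dt}
=r(L(t))\{e_1r(a(t))+e_2r(b(t))\}.$$
As $z\to\infty$, $r(z)=z-\frac12+o(1)$ and $\Psi_2(z)\sim-z^{-2}$. As long as
$L(t)\ge L-\sqrt L$, monotonicity gives $a(t)\sim a$ and $b(t)\sim b$, and so
$-dL(t)/dt=w(1-w)/\{m(1-m)\}+o(1)$. This is bounded. For large $L$ the path
therefore never reaches $L-\sqrt L$, and (\ref{klsize}) follows.

\medskip
{\em A supermartingale}. Now let $W=\E_qh$. Since
$\theta(1-\theta)\,dh/d\theta=\theta-\beta$, equation (\ref{logs}) gives
$W'=W+(m-\beta)s/L$, and (\ref{super}) holds again. Almost surely, then, $W_n$
converges and $m_n\to\beta$ along a subsequence. Moreover
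$$W\ge h(m),\qquad W\ge\beta\{\Psi(L)-\Psi(a)\}\ge\beta(1-m)/(mL),$$
by Jensen's inequality and because $\Psi(z)+1/z=\Psi(z+1)$ is increasing. Thus
$m_n$ stays in a compact subset of $(0,1)$ and $L_n$ is bounded away from zero.

\medskip
{\em Divergence of $L_n$}. Take $g=\log\{\theta(1-\theta)q(\theta)\}$, so that
$H=-\E_qg$ is the entropy of $\log\{\theta/(1-\theta)\}$. Here
$\theta(1-\theta)\,dg/d\theta=a-L\theta$ has mean zero. By (\ref{logs}),
$\E_{q'}g=\E_qg$, and hence
$$H-H'=\KL(q',q)\ge0.$$
Suppose that $L_n$ does not tend to infinity. Then a subsequence of $(a_n,b_n)$
converges in $(0,\infty)^2$, so $H_n$ decreases to a finite limit and
$\KL(q_{n+1},q_n)\to0$. The logit has variance $\Psi_1(a)+\Psi_1(b)$, so that
$2H\le\log[2\pi e\{\Psi_1(a)+\Psi_1(b)\}]$, and therefore $L_n$ is bounded. The
whole sequence $(a_n,b_n)$ thus lies in a compact subset of $(0,\infty)^2$.
Since the divergence is continuous and vanishes only for equal arguments, the
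increments of $F(a_n,b_n)$ tend to zero. By (\ref{logs}), their first
coordinates are $s_{n+1}(1-m_n)/L_n$. This contradicts $|s_n|\ge\eta$ infinitely
often.

\medskip
{\em Conclusion}. Since $L_n\to\infty$ and $\Psi(z)-\log z\to0$, we have
$W_n-h(m_n)\to0$. Hence $h(m_n)$ converges, and $m_n\to\beta$ as before. By
(\ref{klsize}), (\ref{ht}) and (\ref{slln}), $L_n/n\to\beta(1-\beta)I(\beta)$,
that is, $nV_n\to1/I(\beta)$. Normality follows as in Section 4.3. \eop

\subsection{Fixed points of Expectation Propagation}

Here symbols without a subscript refer to the fixed point, the subscript $i\ge1$
refers to the $i$th cavity and the subscript $0$ to the prior. In particular,
$s_i=s(x_i,m_i)$. Put $\lambda_i=L-L_i$ and $d_i=L_i(m-m_i)$. By (\ref{mean})
and the Lemma,
$$d_i=w_i-m=P_is_i,\qquad L_i+1\ge L,\qquad |m-m_i|\le1/L.$$
Since $a-a_i=\lambda_im+d_i$, the factorisation of $q$ amounts to
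\begin{equation}\label{fixed}
\sum_i\lambda_i=L-L_0,\qquad\sum_id_i=L_0m-a_0.
\end{equation}
Equation (\ref{size}) reads
$(1-\lambda_i)(L+1-\lambda_i)V=(m+d_i)(1-m-d_i)$, or equivalently
$d_i^2+\lambda_i^2V=(L+2)V\lambda_i+(1-2m)d_i$. Summing with the help of
(\ref{fixed}) gives an analogue of (\ref{sum}),
\begin{equation}\label{epsum}
\sum_i(P_i^2s_i^2+\lambda_i^2V)=K+(L_0+2)P-a_0(1-m)-b_0m.
\end{equation}

{\em Divergence of $L$}. Suppose that $L$ is bounded along a subsequence. By
(\ref{epsum}), $(L+L_0+2)P\ge\min(a_0,b_0)$, so that $P$, $L$ and $V$ are
bounded away from zero. The sum in (\ref{epsum}) is bounded, while the number of
$i\le n$ with $\rho(x_i)\ge\eta$ tends to infinity. We can therefore choose such
an $i=i(n)$ with $d_i\to0$ and $\lambda_i\to0$. Then $m_i-m\to0$ and
$P_i-P\to0$, which contradicts $|d_i|\ge\eta P_i$. Hence $L\to\infty$.

\medskip
{\em The mean}. Suppose that $m\to t\in[0,1]$ along a subsequence. Fix a
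rational $\epsilon>0$ and put $u=f(\cdot|t)+\epsilon(f_1+f_2)$. Since
$m\le m_i+w_i/L$, we have, for large $n$ and all $i\le n$,
$$\frac{w_i}{m}\ge\frac{f_1(x_i)}{f(x_i|m_i)+f_1(x_i)/L}
\ge\frac{f_1(x_i)}{u(x_i)},
\qquad\mbox{and similarly}\qquad
\frac{1-w_i}{1-m}\ge\frac{f_2(x_i)}{u(x_i)}.$$
By (\ref{fixed}), the sums of $w_i/m$ and of $(1-w_i)/(1-m)$ are each at most
$n+L_0$. Weighting them by $\beta$ and $1-\beta$ gives
$\sum_if(x_i|\beta)/u(x_i)\le n+L_0$. These summands are bounded and Lipschitz
in $t$, uniformly in $x_i$, so the strong law holds for all $t$ simultaneously.
It yields $\int f(\cdot|\beta)^2/u\le1$, and letting $\epsilon\downarrow0$ gives
$\int f(\cdot|\beta)^2/f(\cdot|t)\le1$. The $\chi^2$ divergence between the two
densities is therefore zero, and $t=\beta$.

\medskip
{\em The variance}. Now $m_i\to\beta$ and $P_i\to\beta(1-\beta)$ uniformly in
$i$. The $\lambda_i$ are uniformly bounded, by the Lemma, and $V\to0$. Dividing
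(\ref{epsum}) by $n$ gives $K/n\to\beta^2(1-\beta)^2I(\beta)$, and the proof
ends as in Section 4.3. \eop

\bigskip
\noindent{\bf References}

\parindent0pt
\parskip4pt

Athans, M., Whiting, R. and Gruber, M. (1977). A suboptimal estimation algorithm
with probabilistic editing for false measurements with applications to target
tracking with wake phenomena. {\em IEEE Trans. Auto. Contr.} {\bf AC-22},
372--384.

Brown, L.D. (1986). {\em Fundamentals of Statistical Exponential Families.}
Hayward, CA: Institute of Mathematical Statistics.

Dehaene, G. and Barthelm\'e, S. (2018). Expectation propagation in the large
data limit. {\em J. R. Statist. Soc.} B {\bf 80}, 199--217.

Duan, H. (2021). {\em Method of Moments in Approximate Bayesian Inference: From
Theory to Practice.} M.Math. thesis, University of Waterloo.

Duan, H., Nejati, S., Trimponias, G., Poupart, P. and Ganesh, V. (2020). Online
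Bayesian moment matching based SAT solver heuristics. In {\em Proc. 37th Int.
Conf. Machine Learning}.

Goldstein, L. and Reinert, G. (2013). Stein's method for the Beta distribution
and the P\'olya--Eggenberger urn. {\em J. Appl. Prob.} {\bf 50}, 1187--1205.

Hjort, N.L. and Titterington, D.M. (2026). On Expectation Propagation and the
Probabilistic Editor in some simple mixture problems. Manuscript of October
2010, arXiv:2602.19709.

Lee, J., Choi, J., Kim, D. and Chae, M. (2026). Bayesian online learning in the
one-pass regime: frequentist validity and uncertainty quantification.
arXiv:2604.27442.

Martin, R. and Ghosh, J.K. (2008). Stochastic approximation and Newton's
estimate of a mixing distribution. {\em Statist. Sci.} {\bf 23}, 365--382.

Minka, T.P. (2001). Expectation Propagation for approximate Bayesian inference.
In {\em Proc. 17th Conf. Uncertainty in AI}, pp. 362--369.

Opper, M. (1998). A Bayesian approach to on-line learning. In {\em On-line
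Learning in Neural Networks}, Ed. D. Saad, pp. 363--378. Cambridge University
Press.

Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative
almost supermartingales and some applications. In {\em Optimizing Methods in
Statistics}, Ed. J.S. Rustagi, pp. 233--257. New York: Academic Press.

Smith, A.F.M. and Makov, U.E. (1978). A quasi-Bayes sequential procedure for
mixtures. {\em J. R. Statist. Soc.} B {\bf 40}, 106--112.

Titterington, D.M. (2011). The EM algorithm, variational approximations and
expectation propagation for mixtures. In {\em Mixtures: Estimation and
Applications}, Ed. K.L. Mengersen, C.P. Robert and D.M. Titterington, Chapter 1.
Chichester: Wiley.

Titterington, D.M., Smith, A.F.M. and Makov, U.E. (1985). {\em Statistical
Analysis of Finite Mixture Distributions.} Chichester: Wiley.

\end{document}
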